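# Dimension-Free Adaptive Data Analysis for Sub-Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $k$ adaptively chosen linear functionals of an unknown mean from $n$ samples. Known bounds on the largest error grow polynomially in $k$ or in the dimension, even for Gaussian data. We construct an efficient mechanism that answers all $k$ queries with error $O(\log^{3/2}k/\sqrt n)$, for every sub-Gaussian distribution and in every dimension. We also prove that error $\Omega(\log k/\sqrt n)$ is unavoidable for Gaussian data. Hence adaptivity has an unbounded but only polylogarithmic price. For analysts with at most logarithmically many rounds of adaptivity, our lower bound is tight up to a constant factor. Finally, we show that the tail assumption is essential: with any fixed number of bounded moments in its place, roughly $\sqrt k$ samples are necessary.

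## 1 Introduction

How accurately can a dataset answer questions that depend on its own earlier answers? This is the subject of *adaptive data analysis* (Dwork et al., 2015a; Hardt and Ullman, 2014). In the usual formulation, an analyst asks for the means of $k$ bounded functions, and a mechanism must estimate each of them to within $\alpha$. If the queries are fixed in advance, $O(\log k/\alpha^2)$ samples suffice. For adaptive queries, Bassily et al. (2016) obtained $\tilde O(\sqrt k/\alpha^2)$, which Gribelyuk et al. (2026) recently improved to $\tilde O(\sqrt k/\alpha+1/\alpha^2)$. In high dimension, the factor $\sqrt k$ cannot be removed (Steinke and Ullman, 2015). Exponentially many queries can be answered only at a cost polynomial in the dimension (Hardt and Rothblum, 2010; Lyu and Talwar, 2025).

These lower bounds use specially constructed distributions and queries. In classical statistics, the basic case is that of Gaussian data and linear queries, such as contrasts or regression coefficients. For Gaussian statistics, Russo and Zou (2016) and Wang et al. (2016) showed that adding noise to each answer gives error $O(k^{1/4}/\sqrt n)$. Wang et al. formulated the corresponding minimax problem, and proved a matching lower bound for a restricted class of mechanisms that perturb the observed values. This leaves open whether a polynomial price remains when all mechanisms are allowed, including those that use the inner products between queries.

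We show that it does not. Our mechanism answers all $k$ queries with error $O(\log^{3/2}k/\sqrt n)$, with no dependence on the dimension, and it only needs the data to be sub-Gaussian with a known constant. In the other direction, we prove that an analyst with $r\lesssim\log k$ rounds of adaptivity can force error $\Omega(\sqrt{r\log k/n})$ on any mechanism. Thus, sample splitting is optimal for up to logarithmically many rounds, and all further rounds together cost at most another factor $\sqrt{\log k}$. In particular, the minimax squared risk of the worst query is between $\log^2k/n$ and $\log^3k/n$, up to constants, whereas the previous dimension-free bound was $\sqrt k/n$. Lastly, we prove that polynomial dependence on $k$ returns if only a fixed number of moments are controlled. No such distinction arises for non-adaptive queries.

Several other lines of work are related to ours. Gribelyuk et al. (2026) learn weights for their sample from failed predictions. Our mechanism shares this principle of repairing an overfitted sample by online learning, but uses additive corrections. Nikolov and Tang (2026) answer adaptive queries with error $\tilde O(\sqrt{\gamma_2/n})$, where $\gamma_2$ is a factorization norm of the query matrix. This norm is of order $\sqrt k$ already for $k$ coordinates of the hypercube. Huh (2026) treats distributions that are dense relative to a known reference.

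Checking estimates against a holdout that reveals little unless it objects goes back to the sparse vector technique and the reusable holdout (Dwork et al., 2009, 2015b). Our check is an instance of the exponential mechanism (McSherry and Talwar, 2007). Requesting feedback with a disagreement-dependent probability, chosen to preserve a potential inequality, is a technique from selective sampling (Cesa-Bianchi et al., 2006; Castro et al., 2023). We control bias through mutual information as in Russo and Zou (2016), together with a sequential form of the self-bounding argument of Aminian et al. (2021) for Gibbs distributions.

## 2 Setting

Let $P$ be a distribution on $\mathbb R^d$ with mean $\theta$. We call $P$ *$\sigma$-sub-Gaussian* if $X\sim P$ satisfies
$$\mathbb E\exp\langle u,X-\theta\rangle\le\exp(\sigma^2\|u\|^2/2)\qquad\text{for all }u\in\mathbb R^d .$$
This covers Gaussian distributions with unknown covariance $\Sigma\preceq\sigma^2I$, product distributions on $[-\sigma,\sigma]^d$, and $\sigma^{-2}$-strongly log-concave distributions. No bound on $\theta$ is assumed.

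A *mechanism* knows $\sigma$ and $k$, and receives $n$ independent samples from $P$. An *analyst* does not see the samples, but may depend on $P$ and on the description of the mechanism. Both may use private randomness. For each $t\in[k]:=\{1,\dots,k\}$:

- The analyst chooses a query $v_t\in\mathbb R^d$ with $\|v_t\|\le1$, based on the previous answers.
- The mechanism returns an answer $a_t\in\mathbb R$.
- The error is $e_t:=a_t-\langle v_t,\theta\rangle$.

The mechanism is *$(\alpha,\delta)$-accurate* on a class of distributions if $\mathbb P(\max_t|e_t|>\alpha)\le\delta$ for every distribution in the class and every analyst. An analyst has *$r$ rounds* if its queries come in $r$ batches of predetermined sizes, each depending only on the answers to earlier batches.

### 2.1 Block means

Our upper bounds access the data through independent estimates of $\theta$. For $b\le n$, take $b$ disjoint blocks of $\lfloor n/b\rfloor$ samples. Their means are independent and $\sigma\sqrt{2b/n}$-sub-Gaussian with mean $\theta$.

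If $P=N(\theta,\sigma^2I)$, the restriction $b\le n$ can be dropped by a standard splitting device (Rasines and Young, 2023). Let $\bar X$ be the sample mean, and draw independent $G_1,\dots,G_b\sim N(0,b\sigma^2I/n)$ with average $\bar G$. A covariance computation shows that the vectors $\bar X+G_j-\bar G$ are independent with law $N(\theta,b\sigma^2I/n)$. We refer to these as block means too.

## 3 Error bounds with few rounds of adaptivity

We begin with analysts that have $r$ rounds. The obvious mechanism answers each batch from a new block mean. By a union bound, with probability at least $1-\delta$,
$$\max_t|e_t|\le2\sigma\sqrt{\frac{r\ln(2k/\delta)}{n}} .\tag{1}$$
Discarding each block after one use looks wasteful. Nevertheless, it is optimal when $r$ is at most logarithmic in $k$.

**Theorem 1.** *Let $k\ge80$, $\ell=\lfloor\log_{10}(k/8)\rfloor$, $1\le r\le\ell$ and $d\ge\ell\,2^{r+2}$. For every $n$ and every mechanism, there are $\theta\in\mathbb R^d$ and an analyst with $r$ rounds such that, for $P=N(\theta,\sigma^2I)$,*
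$$\mathbb P\left(\max_t|e_t|>\frac{\sigma}{16}\sqrt{\frac{r\ell}{n}}\right)\ge\frac12 .$$

The proof is in Appendix A. In each round, the analyst asks enough queries to extract an estimate of the projection of $\theta$ on a subspace. It then passes to a random subspace of half the dimension that contains the error of this estimate. This choice flattens the posterior of $\theta$, and more accurate estimates cause more flattening. Since Fisher information is nonnegative, the total flattening is limited by the precision of the sample.

Taking $r=\ell$ gives the lower bound $\Omega(\sigma\log k/\sqrt n)$, which exceeds the non-adaptive rate by a factor $\sqrt{\log k}$. The attack runs out of dimensions after logarithmically many rounds. We now show that no other attack does much better.

## 4 General error bounds with full adaptivity

The mechanism answers from one block mean, plus a sum of learned corrections. The remaining block means are arranged in levels, and the correction $u_j$ is trained to predict the difference between levels $j$ and $j-1$. A level gives feedback with a probability that increases with its disagreement with level zero.

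**Definition 1.** Let $J=\lceil2\ln(9k/\delta)\rceil$, and let $Y_0,\dots,Y_J$ be block means. Measure all quantities in units of $\sigma\sqrt{2(J+1)/n}$, so that the vectors $\xi_j:=Y_j-\theta$ are independent and $1$-sub-Gaussian. The *corrected holdout mechanism* starts with $u_1=\dots=u_J=0$, and keeps these vectors between queries. On a query $v$, it repeats the following steps until it answers.

1. Compute the disagreements $D_j=\langle v,\,Y_j-Y_0-\sum_{i=1}^ju_i\rangle$ for $j=0,\dots,J$.
2. Draw $(j,s)\in\{0,\dots,J\}\times\{-1,1\}$ with probability
$$q(j,s)\propto\exp(sD_j-11j).\tag{2}$$
3. If $j\ge1$, replace $u_j$ by $u_j+2sv$. If $j=0$, answer with the integer nearest to $\langle v,\,Y_0+\sum_{i=1}^Ju_i\rangle$.

Our main result is the following.

**Theorem 2.** *Let $k\ge1$, $\delta\in(0,1)$ and $n\ge J+1$. For every dimension, every $\sigma$-sub-Gaussian distribution and every analyst, the corrected holdout mechanism satisfies*
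$$\mathbb P\left(\max_t|e_t|>\frac{21\sigma J^{3/2}}{\sqrt n}\right)\le\delta\qquad\text{and}\qquad\left(\mathbb E\max_te_t^2\right)^{1/2}\le\frac{21\sigma J^{3/2}}{\sqrt n}.$$
*It makes at most $k+3k\ln(9k)$ draws in expectation, each using $O(Jd)$ arithmetic operations. For $P=N(\theta,\sigma^2I)$, the same holds for all $n\ge1$.*

The proof, in Appendix D, rests on two lemmas. To state them, fix a deterministic analyst and stop the interaction after at most $T$ draws, where $T$ is arbitrary. Let $\Pi$ be the transcript of all draws and answers. Write $N_j$ for the expected number of draws of level $j$, and
$$I_j:=I(\xi_j;\Pi\mid\xi_{-j})$$
for the information that the transcript carries about level $j$, given all other levels. The first lemma says that a level loses information only in proportion to how often it is drawn, although it takes part in every check.

**Lemma 1.** *We have $I_j\le2N_j$ for $j\ge1$, and $I_0\le4\sum_{j\ge1}N_j+5k\ln(9k)$.*

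The proof is in Appendix B. Conversely, a level cannot be drawn often unless information has been lost. Because of the penalty in (2), a draw of level $j$ indicates, on average, that levels $j$ and $j-1$ differ by more than $u_j$ predicts. The update then increases the correlation between $u_j$ and $\xi_j-\xi_{j-1}$, and sub-Gaussianity bounds this correlation in terms of $I_j$ and $I_{j-1}$.

**Lemma 2.** *For $1\le j\le J$, we have $11N_j\le N_{j-1}+I_{j-1}+I_j$.*

This is proved in Appendix C. Together, the lemmas give $N_j\le N_{j-1}/3$ for $j\ge2$. The top level is therefore almost independent of the transcript, and it certifies every answer.

We can now return to the Gaussian minimax problem. Define
$$R(k,n):=\sup_d\ \inf_{\text{mechanism}}\ \sup_{\theta,\ \text{analyst}}\ \max_{t\in[k]}\mathbb E\,e_t^2,\qquad P=N(\theta,\sigma^2I).$$
Here the maximum is outside the expectation, so the non-adaptive value is $\sigma^2/n$ for all $k$.

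**Theorem 3.** *There are universal constants $c,C>0$ such that, for all $k\ge2$ and $n\ge1$,*
$$c\,\frac{\sigma^2\ln^2k}{n}\le R(k,n)\le C\,\frac{\sigma^2\ln^3k}{n}.$$

The upper bound follows from Theorem 2. The lower bound needs a refinement of the attack in Theorem 1, and is proved in Appendix E.

As an application, consider fixed-design regression with a response vector $N(\theta,\sigma^2I)$ and known $\sigma$. Every least-squares coefficient in every submodel is a linear functional of $\theta$. Theorem 2 with $n=1$ gives simultaneous confidence intervals for $k$ adaptively selected coefficients, with half-width $O(\log^{3/2}(k/\delta))$ standard errors. This requires the analyst to access the responses only through the mechanism. With unrestricted access, the simultaneous intervals of Berk et al. (2013) can be wider than the classical ones by the square root of the number of regressors.

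## 5 Sample complexity without sub-Gaussian tails

For non-adaptive queries, a variance bound is as good as sub-Gaussianity, since the median of means needs $O(\log k/\alpha^2)$ samples. One might therefore hope that Theorem 2 extends to heavier tails. For an even integer $p$, let $\mathcal M_p$ be the class of distributions with
$$\left(\mathbb E\langle v,X-\theta\rangle^q\right)^{1/q}\le2\sqrt q\qquad\text{for all unit vectors }v\text{ and all even }q\le p .$$
A distribution that lies in $\mathcal M_p$ for every $p$ is $O(1)$-sub-Gaussian. For fixed $p$, however, the problem is exponentially harder.

**Theorem 4.** *There is a universal constant $c>0$ with the following property. Let $k\ge2$, let $\alpha\in(0,1]$, and let $p\ge2$ be even. If a mechanism with $n$ samples is $(\alpha,1/2)$-accurate on $\mathcal M_p$ in dimension $d=k(100n)^6$, then*
$$n\ge\frac c\alpha\sqrt{\frac{k}{p\ln(kp/\alpha)}} .$$

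*Proof sketch.* The distribution is uniform on a randomly shifted Gaussian codebook. With about $d^{\,p}$ codewords, its first $p$ moments are nearly Gaussian, but a sample point is identified by only about $p\log d$ bits. The analyst traces sample points by correlating codewords with the errors, as in fingerprinting codes (Tardos, 2003; Steinke and Ullman, 2015). It then perturbs later queries so that the traced points carry almost no information about the answers. Accuracy forces the scores of untraced sample points to grow by $\Omega(k)$ in total, while each can grow by only $\tilde O(\alpha\sqrt{kp})$ before it is traced. Appendix F gives the details. ∎

Thus, at constant accuracy, even $k^{0.99}$ sub-Gaussian moments leave the sample complexity polynomial in $k$.

## 6 Discussion and outlook

We have shown that adaptive linear queries to a sub-Gaussian mean cost only a polylogarithmic factor more than non-adaptive ones, in any dimension. Some overhead is necessary, and a fixed number of moments cannot replace the tail assumption.

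Our bounds match up to constants for at most logarithmically many rounds. For fully adaptive analysts, they do not determine the exact power of the logarithm: the error lies between $\log k$ and $\log^{3/2}k$, times $\sigma/\sqrt n$. In the upper bound, a factor $\sqrt J$ comes from splitting the sample, and a factor $J$ comes from the penalties in (2). We do not know whether the second factor can be reduced. Two further questions concern the assumptions. Isotropic log-concave distributions are covered by neither Theorem 2 nor Theorem 4. Also, our lower bounds use an analyst who knows $P$, as is standard, and they say nothing about an analyst who is as uninformed as the mechanism.

## A Proof of Theorem 1

We first isolate the effect of the random subspaces. Write $\pi_V$ for the orthogonal projection on $V$.

**Lemma 3.** *Let $\ell,r\ge1$ be integers, $d_i=\ell\,2^{r+3-i}$, $V_1=\mathbb R^{d_1}$ and $\theta\sim N(\mu,I)$. For $i=1,\dots,r$, let $y_i\in V_i$ be a measurable function of $V_1,\dots,V_i$, and put $h_i=\pi_{V_i}\theta-y_i$. Let $V_{i+1}$ be uniform among the $d_{i+1}$-dimensional subspaces of $V_i$ that contain $h_i$. Then*
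$$\sum_{i=1}^r\mathbb E\frac{d_i}{\|h_i\|^2}\le4 .$$

*Proof.* Suppose that $h$ has density $f$ on $\mathbb R^D$, and that $V$ is a uniform $D'$-dimensional subspace containing $h$. Then, given $V$, the density of $h$ on $V$ is proportional to $f(x)\|x\|^{D-D'}$. This is a case of the Blaschke–Petkantschin formula. To verify it, note that drawing a uniform direction and then a uniform subspace containing it gives the same joint law as drawing the subspace first and a uniform direction inside it. Polar coordinates in $\mathbb R^D$ and in $V$ then give the Jacobian ratio $\|x\|^{D-1}/\|x\|^{D'-1}$.

We claim that $V_1,\dots,V_i$ determine a translate $A_i$ of $V_i$ containing $\theta$, and that the conditional density of $\theta$ on $A_i$ is
$$f_i(x)\propto e^{-\|x-\mu\|^2/2}\prod_{j<i}\|x-z_j\|^{d_j/2},$$
where $z_j$ is the point of $A_j$ with $\pi_{V_j}z_j=y_j$. This is clear for $i=1$. If it holds for $i$, then $h_i=\theta-z_i$, which is almost surely nonzero. The preceding formula then gives the claim for $i+1$, with $A_{i+1}=z_i+V_{i+1}$.

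Let $f=f_{r+1}$, and let $\Delta$ be the Laplacian on $A_{r+1}$, which has dimension $D=4\ell\ge4$. For any $z\in\mathbb R^{d_1}$ and $x\ne z$,
$$\Delta\ln\|x-z\|=\frac{D}{\|x-z\|^2}-\frac{2\|\pi_{V_{r+1}}(x-z)\|^2}{\|x-z\|^4}\ge\frac{D-2}{\|x-z\|^2}.$$
Hence, outside a finite set,
$$\Delta f\ge f\,\Delta\ln f\ge f\left(-D+(D-2)\sum_{j=1}^r\frac{d_j}{2\|x-z_j\|^2}\right).$$
Each $d_j/2$ is even, so $f$ is a polynomial times a Gaussian, and $\int\Delta f=0$. Integrating shows that the conditional expectation of $\sum_jd_j/\|h_j\|^2$ is at most $2D/(D-2)\le4$. ∎

*Proof of Theorem 1.* Choose units in which $\sigma^2=2n$. We use only the first $d_1$ coordinates, and set the other coordinates of $\theta$ to zero. Draw $\theta\sim N(0,2I)$. Given the sample, $\theta\sim N(\bar X/2,I)$.

The analyst starts with $V_1=\mathbb R^{d_1}$. In round $i$, it splits $V_i$ into $d_i/\ell$ orthogonal pieces of dimension $\ell$. In each piece, it queries a $1/2$-net of the unit sphere with at most $5^\ell$ points. The pieces and nets are fixed measurable functions of $V_i$. In each piece, the analyst finds the shortest vector $y$ that minimizes $\max_v|\langle v,y\rangle-a_v|$, where $a_v$ is the answer to the net point $v$. It lets $y_i$ be the sum of these vectors, and draws $V_{i+1}$ as in Lemma 3. The number of queries is at most $2^{r+3}5^\ell\le k$.

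Suppose that all answers in a piece have error at most $\alpha$. Then $|\langle v,y-\theta\rangle|\le2\alpha$ on the net, so $y$ is within $4\alpha$ of the projection of $\theta$ on that piece. Therefore, on the event $\max_t|e_t|\le\alpha$,
$$\|h_i\|^2\le16\alpha^2d_i/\ell\qquad\text{for all }i\le r .$$
Given the sample and the mechanism's randomness, $y_i$ is a function of $V_1,\dots,V_i$. Lemma 3 applies conditionally, and yields
$$\mathbb P\left(\max_t|e_t|\le\alpha\right)\frac{r\ell}{16\alpha^2}\le4 .$$
For $\alpha^2=r\ell/128=\sigma^2r\ell/(256n)$, the probability is at most $1/2$. This holds on average over $\theta$, and hence for some $\theta$. ∎

## B Proof of Lemma 1

Since $\xi_j$ is independent of $\xi_{-j}$, we have $I_j=I(\xi_j;(\Pi,\xi_{-j}))$. Let $\tilde\xi_j$ be a copy of $\xi_j$ that is independent of everything else. The Donsker–Varadhan inequality states that, for integrable $g$,
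$$\mathbb E\,g(\Pi,\xi_{-j},\xi_j)\le I_j+\ln\mathbb E\exp g(\Pi,\xi_{-j},\tilde\xi_j).\tag{3}$$
By sub-Gaussianity, every bounded vector $c$ determined by $(\Pi,\xi_{-j})$ therefore satisfies
$$\mathbb E\left[\langle c,\xi_j\rangle-\tfrac12\|c\|^2\right]\le I_j.\tag{4}$$

Fix $j$. If the interaction ends before draw $T$, pad the transcript with a constant symbol. By the chain rule, $I_j$ is the sum of the contributions of the draws and of the answers.

**The draws.** Let $O_i$ be the $i$th draw, and let $\mathcal F_i$ be generated by $\xi_{-j}$ and the transcript before this draw. The current query $v$ and the corrections are $\mathcal F_i$-measurable. By (2), the probability of an outcome $o$ has the form
$$\ln q(o\mid\xi_j)=\langle F_i(o),\xi_j\rangle+b_i(o)-\Lambda_i(\xi_j),$$
where the functions $F_i$, $b_i$ and $\Lambda_i$ are determined by $\mathcal F_i$, and $\Lambda_i$ is Lipschitz. For $j\ge1$, we have $F_i(j,s)=sv$. For $j=0$, we have $F_i(j',s)=-sv$ for all $j'\ge1$. In all other cases, including padding, $F_i=0$.

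Let $\xi_j'$ be drawn from the law of $\xi_j$ given $\mathcal F_i$, conditionally independently of $(\xi_j,O_i)$. Put $\bar F_i=\mathbb E[F_i(O_i)\mid\mathcal F_i]$. Jensen's inequality gives $\ln\mathbb P(O_i=o\mid\mathcal F_i)\ge\mathbb E[\ln q(o\mid\xi_j')\mid\mathcal F_i]$, so
$$I(\xi_j;O_i\mid\mathcal F_i)\le\mathbb E\left[\ln q(O_i\mid\xi_j)-\ln q(O_i\mid\xi_j')\right]=\mathbb E\langle F_i(O_i),\xi_j-\xi_j'\rangle=\mathbb E\langle F_i(O_i)-\bar F_i,\xi_j\rangle .$$
The terms with $\Lambda_i$ cancel because $\xi_j$ and $\xi_j'$ have the same conditional law.

Let $M=\sum_{i\le T}(F_i(O_i)-\bar F_i)$. Summing over $i$ and applying (4) with $c=2M$, we find that the draws contribute at most
$$\mathbb E\langle M,\xi_j\rangle\le\tfrac12I_j+\mathbb E\|M\|^2.\tag{5}$$
The left side is finite. Since $M$ is a sum of martingale differences, $\mathbb E\|M\|^2\le\sum_i\mathbb E\|F_i(O_i)\|^2$. This is at most $N_j$ if $j\ge1$, and at most $\sum_{j'\ge1}N_{j'}$ if $j=0$.

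**The answers.** Each answer is a function of $\xi_0$ and the preceding transcript. For $j\ge1$, the answers thus contribute nothing. Hence $I_j$ is finite, and (5) gives $I_j\le2N_j$.

Now let $j=0$. When an answer $a$ is given, the number $x=\langle v,\theta+\sum_iu_i\rangle$ is determined by the preceding transcript, and $a$ is an integer with $|a-x|\le|\langle v,\xi_0\rangle|+\frac12$. Compare the conditional law of $a$ with the law on the integers proportional to $\exp(-|a-x|/(4k))$. Its normalizing constant is at most $1+8k\le9k$. There are at most $k$ answers, so by Gibbs' inequality their conditional entropies sum to at most
$$k\ln(9k)+\tfrac14\left(\mathbb EZ_0+\tfrac12\right),$$
where $Z_j$ denotes the maximum of $|\langle v_t,\xi_j\rangle|$ over the answered queries, or zero if there are none. In particular, $I_0$ is finite.

Applying (3) to $Z_0$ gives $\mathbb EZ_0\le I_0+\ln(2k)+\frac12$. The answers therefore contribute at most $\frac14I_0+\frac54k\ln(9k)$. Adding (5), we obtain
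$$I_0\le\tfrac34I_0+\sum_{j\ge1}N_j+\tfrac54k\ln(9k),$$
which is the second claim. ∎

## C Proof of Lemma 2

Fix $j\ge1$, and let $G$ be the sum of $s(D_j-D_{j-1})$ over all draws with an outcome of the form $(j,s)$. We bound $\mathbb EG$ from both sides.

By (2), at every draw and for both signs,
$$s(D_j-D_{j-1})=11+\ln\frac{q(j,s)}{q(j-1,s)}\ge12-\frac{q(j-1,s)}{q(j,s)},$$
where we used $\ln x\ge1-1/x$. Multiply by $q(j,s)$, sum over signs and draws, and take expectations. This gives
$$\mathbb EG\ge12N_j-N_{j-1}.$$

For the other direction, write $S=u_j/2$. A draw of $(j,s)$ replaces $S$ by $S+sv$, and increases $G$ by
$$\langle sv,\xi_j-\xi_{j-1}-2S\rangle=\langle sv,\xi_j-\xi_{j-1}\rangle-\left(\|S+sv\|^2-\|S\|^2\right)+\|v\|^2 .$$
The sum telescopes. With $S$ now denoting the final value, which is bounded and determined by $\Pi$,
$$\mathbb EG\le\mathbb E\left[\langle S,\xi_j\rangle-\tfrac12\|S\|^2\right]+\mathbb E\left[\langle-S,\xi_{j-1}\rangle-\tfrac12\|S\|^2\right]+N_j\le I_j+I_{j-1}+N_j ,$$
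by (4). Combining the two bounds proves the lemma. ∎

## D Proof of Theorem 2

By conditioning on its randomness, we may assume that the analyst is deterministic. We first stop the interaction after $T$ draws.

**Number of draws.** For $j\ge2$, Lemmas 1 and 2 give $11N_j\le3N_{j-1}+2N_j$, that is, $N_j\le N_{j-1}/3$. Hence $\sum_{j\ge1}N_j\le\frac32N_1$. Since $N_0\le k$, the case $j=1$ gives
$$11N_1\le k+6N_1+5k\ln(9k)+2N_1 ,$$
so $N_1\le2k\ln(9k)$. The expected number of draws is thus at most $k+3k\ln(9k)$. Moreover, $3^{-J}\le(\delta/(9k))^2$ and $\ln(9k)\le k\ln9$, so
$$N_J\le6k\ln(9k)\,3^{-J}\le\delta/6.\tag{6}$$

**Accuracy.** At the draw where $v_t$ is answered, the unrounded answer equals $\langle v_t,Y_J\rangle-D_J$. Let $W$ be the largest value of $(|D_J|-11J)_+$ over these draws, or zero if there are none. Then all errors are at most
$$\tfrac12+11J+W+Z_J\tag{7}$$
in absolute value, with $Z_J$ as in Appendix B.

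At any draw, let $s^*$ be the sign of $D_J$. By (2),
$$\big(q(0,1)+q(0,-1)\big)\,e^{|D_J|-11J}=2q(J,s^*).$$
Thus the sum of $e^{|D_J|-11J}$ over the draws that produce an answer has expectation at most $2N_J$. Since $\max(1,x^2)\le e^x$ for $x\ge0$, we get
$$\mathbb P(W>0)\le2N_J\qquad\text{and}\qquad\mathbb EW^2\le2N_J\le1 .$$

Next, apply (3) to the indicator of $\{Z_J>J\}$. For an independent copy of $\xi_J$, this event has probability at most $2ke^{-J^2/2}$. Using Lemma 1,
$$\mathbb P(Z_J>J)\le2N_J+4ke^{-J^2/2}\le2N_J+\delta/20 .$$
A centered $1$-sub-Gaussian scalar $\zeta$ satisfies $\mathbb Ee^{\zeta^2/4}\le\sqrt2$. Hence (3), applied to $Z_J^2/4$, gives
$$\mathbb EZ_J^2\le8N_J+4\ln(\sqrt2\,k)\le2J .$$

Note that $J\ge5$. By (6), the quantity (7) exceeds $13J$ with probability at most $4N_J+\delta/20\le\delta$. Its $L^2$ norm is at most $\frac32+11J+\sqrt{2J}\le13J$.

None of these bounds depends on $T$. By monotone convergence, the interaction terminates almost surely, and the bounds hold without truncation. Finally, one unit equals $\sigma\sqrt{2(J+1)/n}\le\sigma\sqrt{2.4J/n}$, and $13\sqrt{2.4}<21$. ∎

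## E Proof of Theorem 3

The upper bound is Theorem 2 with $\delta=1/2$. For $k<51200$, the lower bound follows from the minimax risk $\sigma^2/n$ of a single query. Otherwise, let $r=\ell=\lfloor\log_{100}(k/512)\rfloor$, and use the units, dimension and prior of Appendix A. Suppose that a mechanism has $\mathbb Ee_t^2\le\rho^2$ for all $t$, all $\theta$ and all analysts.

We modify the analyst of Appendix A. Index each net by $[N]$, where $N=5^\ell$, allowing repetitions. In each piece, the analyst now asks $m=2^{r+6}N^2$ queries, with independent uniform indices $U_t\in[N]$. It uses the average answer for each index in place of $a_v$, or zero if the index was not drawn. There are at most $2^{r+3}$ pieces in total, and so at most $512\cdot100^\ell\le k$ queries.

Let $\mathcal E$ be the event that every index is drawn at least $m/(2N)$ times in every piece. By Chebyshev's inequality and a union bound,
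$$\mathbb P(\mathcal E)\ge1-2^{r+3}N\cdot\frac{4N}m=\frac12 .$$

Fix $\theta$ and a piece. Let $\mathcal H_t$ be the analyst's history just before it draws $U_t$, and let $e_t(u)$ be the error that would result from asking index $u$ at time $t$. Put
$$B_t=\max_u\mathbb E[e_t(u)^2\mid\mathcal H_t].$$
Another analyst could follow ours until time $t$ and then ask the maximizing index. Therefore $\mathbb EB_t\le\rho^2$.

With sums running over the $m$ queries in the piece, write
$$Q_u:=\frac Nm\sum_t\mathbf 1\{U_t=u\}\,e_t=\frac1m\sum_t\mathbb E[e_t(u)\mid\mathcal H_t]+M_u .$$
Here $M_u$ is an average of martingale differences, and $\mathbb EM_u^2\le N\rho^2/m$. It follows that
$$\Big\|\max_u|Q_u|\Big\|_{L^2}\le\frac1m\sum_t\big\|\sqrt{B_t}\big\|_{L^2}+\Big(\sum_u\mathbb EM_u^2\Big)^{1/2}\le2\rho .$$

On $\mathcal E$, the average answer for index $u$ has error at most $2|Q_u|$. As in Appendix A, the estimate in this piece then has error at most $8\max_u|Q_u|$. Summing over the pieces of round $i$ and averaging over $\theta$ gives
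$$\mathbb E\left[\mathbf 1_{\mathcal E}\|h_i\|^2\right]\le256\rho^2d_i/\ell .$$
By Cauchy–Schwarz, $\mathbb E[d_i/\|h_i\|^2]\ge\mathbb P(\mathcal E)^2\ell/(256\rho^2)\ge\ell/(1024\rho^2)$.

Lemma 3 applies conditionally on the sample, the mechanism's randomness and the indices. It yields $\ell^2\le4096\rho^2$. In the original units, $\rho^2\ge\sigma^2\ell^2/(8192n)$. ∎

## F Proof of Theorem 4

**The distribution.** Let $m=(100n)^6$, so that $d=km$, and view $\mathbb R^d$ as $k$ blocks of dimension $m$. Let $M=\lceil100p(d+2p)^p/\alpha^2\rceil$. Draw independent vectors $g_1,\dots,g_M\sim N(0,I_d)$ and $\mu\sim N(0,m^2I_d)$, and let $P$ be uniform on the points $\mu+g_z$. We write $g_{z,t}$ and $\mu_t$ for the $t$th blocks.

For $q\le p$, the tensor $M^{-1}\sum_zg_z^{\otimes q}$ has expected squared Frobenius distance from its mean at most $\mathbb E\|g_1\|^{2q}/M\le(d+2p)^p/M$. By Markov's inequality, with probability at least $0.99$, all $p$ distances are at most $\alpha$. On this event, $\|\theta-\mu\|\le\alpha$. Moreover, for unit $v$ and even $q\le p$,
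$$\frac1M\sum_z\langle v,g_z\rangle^q\le(q-1)!!+1\le q^{q/2}.$$
By the triangle inequality in $L^q$, we then have $P\in\mathcal M_p$.

**The analyst.** Each index $z\in[M]$ has a score, initially zero. It becomes *marked* once its score exceeds $B=6\alpha\sqrt{k\ln M}$. Let $F_t$ be the set of indices marked before time $t$, and put
$$h_t=|F_t|^{-1/2}\sum_{z\in F_t}g_{z,t},$$
with $h_t=0$ if $F_t$ is empty.

The analyst independently draws $\gamma_t\sim N(0,I_m)$ and a centered Gaussian scalar $s_t$ with variance $m^{-1/2}$. It sets $w_t=\gamma_t+s_th_t$ and asks $v_t=w_t/\|w_t\|$, placed in block $t$. Let $\mathcal E_t=\{\|w_t\|\ge\sqrt m/2\}$. On $\mathcal E_t$, let $\epsilon_t$ be $a_t-\langle v_t,\mu_t\rangle$ clipped to $[-3\alpha,3\alpha]$. Otherwise, let $\epsilon_t=0$. The analyst adds $\epsilon_t\langle v_t,g_{z,t}\rangle$ to the score of each unmarked $z$. By Anderson's and Chebyshev's inequalities, $\mathbb P(\mathcal E_t^c)\le4/m$.

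The indices of the $n$ samples are distinct with probability at least $0.99$. We condition on this event, and let $S$ be the set of these indices. By the assumed accuracy, with probability at least $0.485$,
$$|a_t-\langle v_t,\mu_t\rangle|\le2\alpha\qquad\text{for all }t.\tag{8}$$

Consider an auxiliary process in which only indices in $S$ can be marked. There, the vectors $g_z$ with $z\notin S$ are independent of all $v_t$ and $\epsilon_t$. The score of such an index is conditionally a Gaussian random walk with total variance at most $9\alpha^2k$. It ever exceeds $B$ with probability at most $\exp(-B^2/(18\alpha^2k))=M^{-2}$. The two processes thus coincide with probability at least $1-1/M$. From now on we work in the auxiliary process, where (8) has probability at least $0.48$.

**Growth of the scores.** Fix $t$. Condition on the sample and its indices, the mechanism's randomness, the other blocks of $\mu$, and the analyst's earlier randomness. These determine $F=F_t$. Write $f=|F|$, drop the subscript $t$, and let $x_z=\mu+g_z$ be the observed blocks for $z\in S$.

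Condition also on $w$, which fixes $v$ and $a$. The remaining variables $(\mu,s)$ have density proportional to $e^{\Phi}$, where
$$\Phi=-\frac{\|\mu\|^2}{2m^2}-\frac12\sum_{z\in S}\|x_z-\mu\|^2-\frac{\sqrt m\,s^2}2-\frac12\|w-sh\|^2,\qquad h=\frac1{\sqrt f}\sum_{z\in F}(x_z-\mu).$$
Let $\partial$ be the derivative in the constant direction $(v,-\sqrt f/\|w\|)$. For $\gamma=w-sh$, we have $\partial\gamma=\sqrt f\,(h+sw)/\|w\|$. Also, $\sum_{z\in F}\langle v,g_z\rangle=\sqrt f\,\langle w,h\rangle/\|w\|$. Therefore
$$\partial\Phi=\sum_{z\in S\setminus F}\langle v,g_z\rangle+\Gamma,\qquad\Gamma=-\frac{\langle v,\mu\rangle}{m^2}+\frac{\sqrt f\,s}{\|w\|}\left(\|h\|^2-\|\gamma\|^2+\sqrt m-s\langle\gamma,h\rangle\right).$$

On $\mathcal E_t$, the function $\epsilon$ is bounded and Lipschitz, with $\partial\epsilon=-\mathbf 1\{|a-\langle v,\mu\rangle|<3\alpha\}$ almost everywhere. Integrating by parts and then removing the conditioning gives
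$$\mathbb E[\epsilon\,\partial\Phi]=\mathbb P\big(\mathcal E_t,\ |a-\langle v,\mu\rangle|<3\alpha\big)\ge0.47.\tag{9}$$

To bound $\Gamma$, let $H$ be the Gram matrix of $(g_z)_{z\in S}$. Whichever nonempty set $F$ is marked,
$$\big|\|h\|^2-m\big|\le\|H-mI\|_{\mathrm F}\qquad\text{and}\qquad\|h\|^2\le\operatorname{tr}H .$$
We have $\mathbb E\|H-mI\|_{\mathrm F}^2\le2mn^2$ and $\mathbb E\operatorname{tr}H=mn$. The pair $(s,\gamma)$ is independent of $(F,h)$, and $\mathbb E\|\mu\|\le m^{3/2}$. Hence
$$\mathbb E\left[\mathbf 1_{\mathcal E_t}|\Gamma|\right]\le m^{-1/2}+2\sqrt{\frac nm}\left(m^{1/4}\big(\sqrt2\,n+\sqrt2+1\big)+\sqrt n\right)\le m^{-1/2}+10n^{3/2}m^{-1/4}\le0.011 .$$
Since $|\epsilon|\le3$, inequality (9) implies
$$\mathbb E\sum_{z\in S\setminus F_t}\epsilon_t\langle v_t,g_{z,t}\rangle\ge0.4 .$$
Summing over $t$, the final scores of the indices in $S$ have expected total at least $0.4k$.

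**Size of the scores.** A score is no longer updated once it exceeds $B$. Its final value is thus at most $B$ plus its largest absolute increment. For $z\in S\setminus F_t$, Cauchy–Schwarz gives
$$\langle h_t,g_{z,t}\rangle^2\le\sum_{z'\in S\setminus\{z\}}\langle g_{z',t},g_{z,t}\rangle^2,$$
and the right side has expectation at most $nm$. Each increment therefore has second moment at most
$$9\alpha^2\cdot\frac4m\left(m+m^{-1/2}nm\right)\le72\alpha^2 .$$
The largest of the $k$ increments has expected absolute value at most $\sqrt{72k}\,\alpha\le9\alpha\sqrt k$.

Combining the two estimates, and using $\ln M\ge21$, we obtain
$$0.4k\le n\left(B+9\alpha\sqrt k\right)\le8n\alpha\sqrt{k\ln M}.$$
If $n\ge\sqrt k/\alpha$, the theorem holds trivially. Otherwise $\ln M=O(p\ln(kp/\alpha))$, and the last display gives the claim. ∎
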